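\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\U}{\mathcal U}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf What Least-Squares Sensitivity Estimation Learns in
Hybrid Feedback Optimization: Greedy Limits and Optimal Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid sequential feedback optimization corrects a model-based gradient with a recursive least-squares (RLS) sensitivity estimate, fitted to one-step increments of a plant that is not at steady state. This paper determines what that estimate learns. We consider smooth contractive plants with noise-free state measurements, isotropic RLS tuning, and saturated gradient steps that are small relative to the probing signal. For suitably decaying gains, the estimate tracks the sum of the plant's Markov parameters weighted by the autocorrelation of the probing. White probing thus reveals only the one-step response and, under strong monotonicity, the purely data-driven loop converges almost surely to a greedy point, which can differ from the optimum. For a strongly convex steady-state cost with an interior minimizer, a slow multisine at probing level $\sigma$ brings the joint error of input and estimate to $O(\sigma^{2/3})$, and a decaying chirp gives $O(k^{-2/3})$ after $k$ steps. Both orders are optimal for this estimator: on an explicit linear plant, no input sequence improves on them unless part of the initial estimate is exact.
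\end{abstract}

\section{Introduction}
Feedback optimization (FO) steers a plant to an optimal steady state by running a gradient iteration on measured outputs \cite{survey}. The model information it needs is the steady-state sensitivity of the output to the input. Sequential feedback optimization (SFO) obtains this matrix by linearizing a model at the measured state \cite{sfo}. Picallo et al.\ learn it instead, by recursive least squares (RLS) on input and output increments, with white noise added to the input update \cite{picallo}.

Huang and Grammatico recently blended the two into a hybrid scheme, H-SFO-RLS \cite{hsfo}. They derive the incremental regression for a contractive \emph{dynamic} plant, bound the estimation error by a constant, and fade the estimate out with summable weights. Their analysis therefore does not need to identify the limit of the estimate. The residual of their regression, however, is driven by past input increments, and its correlation with the regressor depends on the probing. This raises two questions. What does the estimator learn, and how accurate can it be made by choosing the probing signal?

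Related work falls into three groups. In FO, the unbiasedness result of \cite[Prop.~1]{picallo} and the probing design of \cite{gude} concern static plants. For dynamic plants, \cite{chandra} holds the input between updates so that the state approaches equilibrium. In system identification, it is classical that an undermodelled fit to a linear plant is weighted by the input spectrum \cite{wahlberg}. This predicts our limit formula in the linear, stationary, open-loop case, but does not cover a constrained nonlinear loop driven by its own estimate. In extremum seeking, slow dither is the standard way to handle plant dynamics \cite{krstic}, and sinusoidal probing is known to accelerate gradient-free optimization of static costs \cite{lauand}. We know of no earlier result that identifies the closed-loop limit of the incremental RLS estimator on a dynamic plant, or its best accuracy over all inputs.

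We answer both questions for smooth contractive plants with noise-free state measurements and isotropic RLS tuning. The convergence results use a saturated gradient step that is small relative to the probing. First, for decaying gains, we express what is learned through the autocorrelation of the probing and, under strong monotonicity, identify the limit of the input. For white probing this limit discounts every delayed effect of the input, and a mean-square version holds for constant gains. Second, for a strongly convex steady-state cost with an interior minimizer, we construct probing signals whose joint input and sensitivity error is $O(\sigma^{2/3})$ at constant level $\sigma$, or $O(k^{-2/3})$ with decaying gains. Third, we prove matching lower bounds on a linear plant for every input sequence, the latter when the initial estimate is not partly exact.

\section{Problem Formulation}
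We study the plant and the steady-state problem
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k),\qquad \min_{u\in\U}\ \Phi(u):=J(u,h(u)),
\end{equation}
where $h(u)=f(h(u),u)$ and $\U\subset\mathbb R^p$ is convex and compact with nonempty interior. As in the analysis of \cite{hsfo}, the output is the state $x_k\in\mathbb R^n$. Norms are Euclidean or induced.

\begin{assum}\label{as:plant}
On $\mathbb R^n\times\U$, the Jacobians $\nabla_xf$ and $\nabla_uf$ are Lipschitz, with $\|\nabla_xf\|\le\rho\in(0,1)$ and $\|\nabla_uf\|\le G$.
\end{assum}

\begin{assum}\label{as:cost}
On $\U\times\mathbb R^n$, the gradients $\nabla_uJ$ and $\nabla_xJ$ are Lipschitz, with $\|\nabla_uJ\|\le G_u^J$ and $\|\nabla_xJ\|\le G_x^J$.
\end{assum}

The map $h$ is then well defined and $L_h$-Lipschitz, with $L_h:=G/(1-\rho)$. Let $A(u)$ and $B(u)$ be $\nabla_xf$ and $\nabla_uf$ at $(h(u),u)$, and let $M_j(u):=A(u)^jB(u)$ be the Markov parameters. For a sequence $R=(R_j)_{j\ge0}$ of $p\times p$ matrices with $R_0=I$ and $\|R_j\|\le1$, define
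\begin{equation}\label{eq:HR}
H_R(u):=\sum_{j\ge0}M_j(u)R_j .
\end{equation}
Termwise bounds show that $\|H_R\|\le L_h$ and that $H_R$ is Lipschitz, uniformly in $R$. If $R_j\equiv I$, then $H_R=\nabla h$. For $\lambda\in[0,1]$, set
\begin{equation}\label{eq:F}
F_{R,\lambda}(u):=\nabla_uJ+\big[(1-\lambda)\nabla h(u)+\lambda H_R(u)\big]^\top\nabla_xJ,
\end{equation}
with the gradients of $J$ taken at $(u,h(u))$. Its norm is at most $\bar G:=G_u^J+L_hG_x^J$. Statements about the input use the following condition, for the pair $(R,\lambda)$ at hand.

\begin{assum}\label{as:mono}
The map $F_{R,\lambda}$ is $\mu$-strongly monotone on $\U$, with $\mu>0$.
\end{assum}

There is then a unique $u_{R,\lambda}\in\U$ such that
\[
\langle F_{R,\lambda}(u_{R,\lambda}),u-u_{R,\lambda}\rangle\ge0\qquad\forall u\in\U .
\]
If $\lambda=0$ or $R_j\equiv I$, then $F_{R,\lambda}=\nabla\Phi$. In that case Assumption~\ref{as:mono} is strong convexity of $\Phi$, and $u_{R,\lambda}$ is its minimizer $u^*$.

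\section{Probing Design}
Algorithm~\ref{alg} is H-SFO-RLS of \cite{hsfo} in matrix form, with the tuning $\Sigma_m=I$, $\Sigma_p=qI$ and $\Sigma_0=P_1\otimes I$. We make three changes. The gains may vary with time, the weights need not vanish, and the search direction passes through $\mathrm{sat}$, the projection onto the centered ball of radius $\bar d>\bar G$. For $\lambda_k\equiv1$ the iteration uses no plant model.

\begin{algorithm}
\caption{H-SFO-RLS with designed probing}\label{alg}
\textbf{Given:} $q>0$, step sizes $\alpha_k>0$, weights $\lambda_k\in[0,1]$, probing $\omega_k$, and initial data $u_0,u_1\in\U$, $x_1=f(x_0,u_0)$, $\hat H_1$, $P_1\succ0$.\\
\textbf{For} $k=1,2,\dots$
\begin{enumerate}
\item With all derivatives at $(x_k,u_k)$, compute
\begin{align*}
H_{\mathrm{lin},k}&=(I-\nabla_xf)^{-1}\nabla_uf,\\
H_k&=(1-\lambda_k)H_{\mathrm{lin},k}+\lambda_k\hat H_k,\\
d_k&=\mathrm{sat}(\nabla_uJ+H_k^\top\nabla_xJ).
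\end{align*}
\item Set $u_{k+1}=\mathrm{proj}_\U(u_k-\alpha_kd_k+\omega_{k+1})$.
\item Measure $x_{k+1}$, and form $\varphi_k=u_k-u_{k-1}$ and $\psi_k=x_{k+1}-x_k$.
\item Update the estimator:
\begin{equation}\label{eq:rls}
\begin{aligned}
P_k^+&=(P_k^{-1}+\varphi_k\varphi_k^\top)^{-1},\quad P_{k+1}=P_k^++qI,\\
\hat H_{k+1}&=\hat H_k+(\psi_k-\hat H_k\varphi_k)\varphi_k^\top P_k^+ .
\end{aligned}
\end{equation}
\end{enumerate}
\end{algorithm}

We write $\omega_k=\sigma_k\xi_k$, where the \emph{level} $\sigma_k>0$ is nonincreasing and the \emph{waveform} satisfies $\|\xi_k\|\le\bar\xi$.

\begin{assum}\label{as:wave}
There are $\kappa\in(0,1)$ and matrices $R_j$, with $R_0=I$, such that for each fixed $j\ge0$,
\[
\Big\|\sum_{t=1}^k\xi_t\Big\|+\Big\|\sum_{t=j+1}^k(\xi_{t-j}\xi_t^\top-R_j)\Big\|=O(k^\kappa).
\]
\end{assum}
The Cauchy--Schwarz inequality gives $\|R_j\|\le1$. Two waveforms are of particular interest.

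\textbf{White probing.} The $\xi_k$ are bounded and i.i.d., with zero mean and identity covariance, as for the normalized truncated Gaussian signals of \cite{picallo,hsfo}. With $R_j=0$ for $j\ge1$, the sums above are martingales with bounded increments. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, Assumption~\ref{as:wave} holds almost surely for every $\kappa\in(1/2,1)$.

\textbf{Chirp probing.} Let
\[
\Xi(\vartheta):=\sqrt2\,[\cos\vartheta,\cos2\vartheta,\dots,\cos p\vartheta]^\top .
\]
The entries of $\Xi$, $\Xi\Xi^\top-I$ and $\Xi'\Xi^\top$ are trigonometric polynomials of degree at most $2p$ without constant term. Take $\xi_k=\Xi(\sqrt k)$. Comparison with an integral gives $\sum_{t\le k}e^{\mathrm ir\sqrt t}=O(\sqrt k)$ for $r\ne0$, and $\xi_{t-j}-\xi_t=O(t^{-1/2})$. Hence Assumption~\ref{as:wave} holds with $\kappa=1/2$ and $R_j\equiv I$.

\section{Convergence Analysis}
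Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $f$, $J$, $\U$, $q$, $\bar d$, $\bar\xi$ and $\mu$, and not on the gains or the initial data.

\subsection{Auxiliary lemmas}
In this subsection Assumptions~\ref{as:plant}--\ref{as:cost} hold, $R$ is any sequence as in \eqref{eq:HR}, and the gains satisfy, for all large $k$,
\begin{equation}\label{eq:slow}
\alpha_k\le\sigma_k\le\delta,\qquad \sigma_{k+1}^{-1}-\sigma_k^{-1}\le\delta,
\end{equation}
where $\delta\le\delta_0$ and $\delta_0$ is a sufficiently small constant. Write
\begin{equation}\label{eq:normal}
\varphi_{k+1}=\omega_{k+1}-\alpha_kd_k-\nu_{k+1},
\end{equation}
so that $\nu_k$ lies in the normal cone of $\U$ at $u_k$. With $\Pi_k:=P_k^{-1}$, define
\begin{align*}
E_k&:=\|\hat H_k-H_R(u_k)\|,\qquad g_k:=\|d_k-F_{R,\lambda}(u_k)\|,\\
z_k&:=\sigma_k^{-1}\|(\hat H_k-H_R(u_k))\Pi_k\| .
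\end{align*}
In the lemmas, the threshold for ``large $k$'' depends on the waveform only through $\bar\xi$.

\begin{lem}\label{lem:basic}
For large $k$, the norms of $\varphi_k$, $\nu_k$, $\psi_k$, $x_k-h(u_k)$ and $\Pi_k$ are at most $C\sigma_k$, and
\begin{equation}\label{eq:g}
g_k\le C(E_k+\sigma_k+|\lambda_k-\lambda|).
\end{equation}
If $R_j\equiv I$, the last term can be dropped.
\end{lem}

The estimator forgets over about $1/\sigma_k$ steps. For a constant $T$, we therefore consider the window from $m=m(k):=k-\lceil T/\sigma_k\rceil$ to $k$. With all maxima over $m<l\le k$, let
\begin{align*}
\eta_k&:=\max_l\Big\|\sum_{t=m+1}^l\omega_t\Big\|\\
&\quad+\sum_{j\ge1}\frac{\rho^j}{\sigma_k}\max_l\Big\|\sum_{t=m+j+1}^l(\omega_{t-j}-R_j\omega_t)\omega_t^\top\Big\|,\\
\zeta_k&:=\frac1{\sigma_k}\max_l\Big\|\sum_{t=m+1}^l(\omega_t\omega_t^\top-\sigma_t^2I)\Big\|,\\
\beta_k&:=\sum_{t=m}^{k-1}\alpha_t\|d_t\| .
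\end{align*}
Measuring a perturbation by such window sums is the approach of Kushner and Clark \cite{kc}.

\begin{lem}\label{lem:window}
There are constants $T,c_0>0$ such that $m(k)\to\infty$ and, for large $k$, $\sigma_m\le2\sigma_k$ and $z_k\le2z_m+C$. If also $\eta_k+\zeta_k+\beta_k\le c_0$, then
\begin{equation}\label{eq:window}
z_k\le\tfrac14z_m+C(\eta_k+\beta_k+\sigma_k),\qquad E_k\le Cz_k .
\end{equation}
\end{lem}

Lemma~\ref{lem:window} is the main step. It allows active constraints, and it derives the excitation of the closed-loop increments from that of the probing.

\begin{lem}\label{lem:input}
Let Assumption~\ref{as:mono} hold, and let $W_k$ satisfy $W_{k-1}-W_k=\omega_k$. Put $e_k:=\|u_k-u_{R,\lambda}\|$ and $V_k:=\|u_k+W_k-u_{R,\lambda}\|^2$. Then
\begin{align}
V_{k+1}&\le V_k-\mu\alpha_ke_k^2+2\|\nu_{k+1}\|\|W_{k+1}\|\notag\\
&\quad+\alpha_k\big(g_k^2/\mu+2\|d_k\|\|W_k\|+\alpha_k\|d_k\|^2\big).\label{eq:V}
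\end{align}
In particular, for large $k$ with $\|W_k\|\le1$,
\begin{align}
V_{k+1}&\le(1-\tfrac\mu2\alpha_k)V_k+C\alpha_k(g_k^2+\|W_k\|+\alpha_k)\notag\\
&\quad+C\sigma_k\|W_{k+1}\| .\label{eq:Vcrude}
\end{align}
\end{lem}

Lemmas~\ref{lem:basic} and~\ref{lem:input} are proved in Appendix~\ref{ap:prelim}, and Lemma~\ref{lem:window} in Appendix~\ref{ap:window}.

\subsection{The limit of the closed loop}
\begin{thm}\label{thm:limit}
Let Assumptions~\ref{as:plant}, \ref{as:cost} and~\ref{as:wave} hold, and let
\begin{equation}\label{eq:gains}
\sigma_k=\sigma_1k^{-s},\quad\alpha_k=\alpha_1k^{-a},\quad\tfrac{1+\kappa}2<s<a\le1 .
\end{equation}
Then, for all initial data and all weights, Algorithm~\ref{alg} satisfies
\[
\hat H_k-H_R(u_k)\to0 .
\]
If also $\lambda_k\to\lambda$ and Assumption~\ref{as:mono} holds, then $u_k\to u_{R,\lambda}$.
\end{thm}

The proof is in Appendix~\ref{ap:limit}. Since $E_k\to0$ and $\bar d>\bar G$, the saturation acts only finitely often.

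The limit $H_R$ equals $\nabla h$ for every plant if and only if $R_1=I$. Indeed, if $R_1=I$, then $\|\xi_t-\xi_{t-1}\|^2$ has time average zero, so $R_j\equiv I$. If $R_1\ne I$, the delay line $f(x^1,x^2,u)=(u,\rho x^1)$ has $H_R\ne\nabla h$. In particular, for strongly convex $\Phi$, the chirp gives $u_k\to u^*$ even with $\lambda_k\equiv1$, and even if $u^*$ lies on the boundary. White probing is at the opposite extreme.

\begin{thm}\label{thm:white}
Let Assumptions~\ref{as:plant}--\ref{as:mono} hold with $R=(I,0,0,\dots)$, and write $u^{\mathrm g}_\lambda:=u_{R,\lambda}$. Let the probing be white, and let the initial data and the weights $\lambda_k\to\lambda$ be deterministic.
\begin{enumerate}
\item[(i)] If $\sigma_k=\sigma_1k^{-s}$ and $\alpha_k=\alpha_1k^{-a}$ with $3/4<s<a\le1$, then almost surely
\[
u_k\to u^{\mathrm g}_\lambda,\qquad\hat H_k\to B(u^{\mathrm g}_\lambda).
\]
\item[(ii)] If $\sigma_k\equiv\sigma$ and $\alpha_k\equiv\alpha$, then
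\[
\limsup_{k\to\infty}\Ex\|u_k-u^{\mathrm g}_\lambda\|^2\le C\Big(\frac{\alpha^2}{\sigma^2}+\frac{\sigma^2}\alpha\Big).
\]
\end{enumerate}
\end{thm}

This is also proved in Appendix~\ref{ap:limit}. The sensitivity that defines $u^{\mathrm g}_\lambda$ is
\[
B+(1-\lambda)(AB+A^2B+\cdots).
\]
The immediate effect of the input counts in full, and all later effects are multiplied by $1-\lambda$. For $\lambda=1$ they are ignored, and we call $u^{\mathrm g}_1$ the \emph{greedy point}. Part (ii) is informative when $\sigma^2\ll\alpha\ll\sigma$. It shows that the bias can survive an arbitrarily strong time-scale separation between controller and plant.

\subsection{Optimal probing}
Slow probing reduces the bias, but at a given level it moves the input further. At frequency $\theta$ the bias is of order $\theta^2$ and the excursion is of order $\sigma/\theta$, which suggests $\theta=\sigma^{1/3}$. We therefore take
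\begin{equation}\label{eq:tuned}
\omega_k=\sigma_k\Xi(\vartheta_k),\quad\vartheta_k=\sum_{t\le k}\sigma_t^{1/3},\quad\alpha_k=\gamma\sigma_k .
\end{equation}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:plant}--\ref{as:cost} hold, and let $\Phi$ be $\mu$-strongly convex with $u^*$ in the interior of $\U$. There are $\gamma_0,C>0$ and, for each $\gamma\in(0,\gamma_0]$, a $\delta>0$ with the following property. Under \eqref{eq:slow} and \eqref{eq:tuned}, for all initial data and all weights,
\[
\limsup_{k\to\infty}\ \frac{\|u_k-u^*\|+\|\hat H_k-\nabla h(u^*)\|}{\sigma_k^{2/3}}\le C .
\]
\end{thm}

The proof is in Appendix~\ref{ap:upper}. A constant level $\sigma\le\delta$ gives a multisine with asymptotic error $O(\sigma^{2/3})$ and root-mean-square input increments of order $\sigma$. The level $\sigma_k=1/(\delta k)$ gives a chirp with error $O(k^{-2/3})$.

To show that neither order can be improved, consider the plant
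\begin{equation}\label{eq:lag}
x^1_{k+1}=u_k,\qquad x^2_{k+1}=\rho x^2_k+(1-\rho)u_k,
\end{equation}
with $x^1,x^2\in\mathbb R^p$. Its sensitivity is $\nabla h=[I\ \ I]^\top$.

\begin{thm}\label{thm:lower}
Apply any input sequence in $\U$ to \eqref{eq:lag}, run the estimator \eqref{eq:rls}, and fix $\bar u\in\U$.
\begin{enumerate}
\item[(i)] Let $q\ge0$, and suppose that
\begin{align*}
\liminf_{N\to\infty}\tfrac1N\textstyle\sum_{k\le N}\|u_k-u_{k-1}\|^2&\ge\sigma^2>0,\\
\limsup_{N\to\infty}\tfrac1N\textstyle\sum_{k\le N}\|u_k-\bar u\|^2&\le\varepsilon^2 .
\end{align*}
Then
\begin{equation}\label{eq:trade}
\limsup_{k\to\infty}\|\hat H_k-\nabla h\|\ge\frac{\rho(1+\rho)\sigma^2}{2[(1-\rho)^2\varepsilon^2+\rho\sigma^2]} .
\end{equation}
For $p=1$ and $q=0$, a sinusoid centered at $\bar u$ attains equality when $\sigma^2$ and $\varepsilon^2$ are its two averages.
\item[(ii)] Let $q>0$, and suppose that the upper $p\times p$ block of $\hat H_1$ differs from $I$. Then
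\[
\limsup_{k\to\infty}k^{2/3}\big(\|u_k-\bar u\|+\|\hat H_k-\nabla h\|\big)>0 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:lower}. The input may come from any feedback law, so Theorem~\ref{thm:lower} needs neither saturation nor a restriction on step sizes. Because $\U$ is bounded, (i) implies that no uniformly persistently exciting input makes the estimator consistent on \eqref{eq:lag}. Moreover, $\sigma\le2\varepsilon$ by the triangle inequality, so the right side of \eqref{eq:trade} is at least $\rho\sigma^2/(4\varepsilon^2)$. Taking $\varepsilon=\limsup\|u_k-\bar u\|$ gives
\[
\limsup_{k\to\infty}\big(\|u_k-\bar u\|+\|\hat H_k-\nabla h\|\big)\ge(\rho/4)^{1/3}\sigma^{2/3}.
\]
These lower bounds concern the joint error and the estimator \eqref{eq:rls}. They do not apply to estimators that fit a dynamic model.

\section{A Wind Farm Example}
The limits can be computed exactly for two aligned actuator disks in the near-wake model \cite{bitar}, to which we add a wake delay of one step. Let $u\in[0,\frac12]$ be the induction factor of the upstream turbine, and let the downstream turbine operate at the Betz limit. With $x^1$ a scaled wake speed and $x^2$ the normalized total power,
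\begin{align*}
x^1_{k+1}&=4(1-2u_k),\\
x^2_{k+1}&=4u_k(1-u_k)^2+\tfrac{16}{27}\,\Gamma(x^1_k/4),\qquad J=-x^2 .
\end{align*}
Here $\Gamma(v)=v^3$ on $[0,1]$, continued by its tangent lines. Assumptions~\ref{as:plant}--\ref{as:cost} hold with $\rho=4/9$. For white probing,
\begin{align*}
F_{R,0}(u)&=\nabla\Phi(u)=\tfrac49(5u-1)(1+u),\\
F_{R,1}(u)&=4(1-u)(3u-1).
\end{align*}
Both derivatives are at least $16/9$ on $[0,\frac12]$, so Assumption~\ref{as:mono} holds for every $\lambda$. The optimum is $u^*=1/5$, with power $0.64$. The greedy point is $u^{\mathrm g}_1=1/3$, with power $448/729\approx0.615$. It is the usual non-cooperative setting, at which the upstream turbine maximizes its own power.

Take $\lambda_k\equiv1$ and the gains of Theorem~\ref{thm:white}(i). With white probing, $u_k\to1/3$ almost surely, even if the loop starts at the optimum with the exact sensitivity. The whole benefit of cooperation is lost. With the same gains and $\xi_k=\sqrt2\cos\sqrt k$, Theorem~\ref{thm:limit} gives $u_k\to1/5$ from every initial condition. Under white probing, any limiting weight $\lambda>0$ gives a suboptimal limit, since $F_{R,\lambda}(1/5)<0$. This gives a concrete reason to let the weights vanish, as in \cite{hsfo}, when the probing is white.

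\section{Conclusion}
When probing dominates the gradient step, incremental RLS on a contractive plant learns an autocorrelation-weighted sum of Markov parameters. White probing selects the one-step response, and a slowing chirp selects the steady-state sensitivity. For strongly convex problems with an interior optimum, the best worst-case exponent of the joint error is $2/3$, both in the probing level and in time.

The limit under probing much weaker than the gradient step remains open. So do the optimal rates with measurement noise and with an optimum on the boundary.

\useRomanappendicesfalse
\appendices
\section{Preliminary bounds}\label{ap:prelim}
We use two elementary facts about nonnegative sequences. In both, the inequality need only hold for large $k$.

\emph{(F1)} Let $z_k\le\theta z_{m(k)}+b_k$, with $\theta\in[0,1)$, $b_k$ bounded, $m(k)<k$ and $m(k)\to\infty$. Then $z_k$ is bounded by induction, and so $\limsup z_k\le\limsup b_k/(1-\theta)$.

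\emph{(F2)} Let $V_{k+1}\le(1-a_k)V_k+a_kb_k+c_k$, with $a_k\le1$, $\sum a_k=\infty$ and $\sum c_k<\infty$. Then unrolling gives $\limsup V_k\le\limsup b_k$.

Put $\Pi_k^+:=\Pi_k+\varphi_k\varphi_k^\top$ and $D_k:=\Pi_k^+-\Pi_{k+1}$. From \eqref{eq:rls},
\begin{gather}
\Pi_{k+1}=\Pi_k^+(I+q\Pi_k^+)^{-1}=\Pi_k^+(I-q\Pi_{k+1}),\label{eq:Pi}\\
0\preceq D_k\preceq q(\Pi_k^+)^2,\qquad0\prec I-q\Pi_{k+1}\preceq I,\label{eq:D}
\end{gather}
and, for every matrix $H$,
\begin{equation}\label{eq:info}
(\hat H_{k+1}-H)\Pi_k^+=(\hat H_k-H)\Pi_k+(\psi_k-H\varphi_k)\varphi_k^\top .
\end{equation}

\emph{Proof of Lemma~\ref{lem:basic}.} By \eqref{eq:slow}, $\sigma_k/\sigma_{k+1}\le1+\delta\sigma_k\le1+\delta^2$. Take $\delta_0\le1$ with $\rho(1+\delta_0^2)\le(1+\rho)/2$. Since $u_k\in\U$, both $\|\varphi_{k+1}\|$ and $\|\nu_{k+1}\|$ are at most $\|\omega_{k+1}-\alpha_kd_k\|\le C\sigma_{k+1}$. As in \cite{hsfo},
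\[
\|x_{k+1}-h(u_{k+1})\|\le\rho\|x_k-h(u_k)\|+L_h\|\varphi_{k+1}\| .
\]
Dividing by $\sigma_{k+1}$ and iterating gives $\|x_k-h(u_k)\|\le C\sigma_k$ for large $k$. Also $\|\psi_k\|\le(1+\rho)\|x_k-h(u_k)\|$.

Let $\pi_k:=1/\|\Pi_k\|$. Then $\pi_{k+1}\ge q+\pi_k/(1+C\sigma_k^2\pi_k)$. The fraction is increasing in $\pi_k$ and is at least $\pi_k-C\sigma_k^2\pi_k^2$. Choose $c\le q/4$ with $Cc^2\le q/2$. Then $\pi_{k+1}\ge\min\{\pi_k,c/\sigma_k\}+q/2$, and \eqref{eq:slow} gives
\[
\pi_{k+1}-c/\sigma_{k+1}\ge\min\{\pi_k-c/\sigma_k,0\}+q/4 .
\]
Hence $\pi_k\ge c/\sigma_k$ for large $k$.

Finally, $\mathrm{sat}$ is nonexpansive and fixes $F_{R,\lambda}(u_k)$. The map $(I-\nabla_xf)^{-1}\nabla_uf$ is Lipschitz and equals $\nabla h(u)$ at $(h(u),u)$. Together with Assumption~\ref{as:cost}, this gives \eqref{eq:g}. If $R_j\equiv I$, then $F_{R,\lambda}$ does not depend on $\lambda$. \done

\emph{Proof of Lemma~\ref{lem:input}.} Let $v_k:=u_k+W_k-u_{R,\lambda}$. By \eqref{eq:normal}, $v_{k+1}+\nu_{k+1}=v_k-\alpha_kd_k$. Normality gives $\langle\nu_{k+1},v_{k+1}\rangle\ge-\|\nu_{k+1}\|\|W_{k+1}\|$, so
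\[
V_{k+1}\le\|v_k-\alpha_kd_k\|^2+2\|\nu_{k+1}\|\|W_{k+1}\| .
\]
Assumption~\ref{as:mono} and the definition of $u_{R,\lambda}$ give
\begin{equation}\label{eq:descent}
2\langle d_k,u_k-u_{R,\lambda}\rangle\ge2\mu e_k^2-2g_ke_k\ge\mu e_k^2-g_k^2/\mu .
\end{equation}
Expanding the square proves \eqref{eq:V}. For \eqref{eq:Vcrude}, use $e_k^2\ge V_k/2-\|W_k\|^2$, $\|d_k\|\le\bar d$ and Lemma~\ref{lem:basic}. \done

\section{Proof of Lemma~\ref{lem:window}}\label{ap:window}
We choose a constant $\tau$ in Step~2, then $T>2\tau$ in Step~4, and finally $c_0$ and $\delta_0$. We require $\delta_0\le\tau$ and $\delta_0(T+1)\le1/2$. Drop the index $k$ from $\sigma,\eta,\zeta,\beta$, and put $\Delta:=\eta+\beta+\sigma$.

By \eqref{eq:slow}, $1/\sigma_k\le\delta k+O(1)$, so $m(k)\to\infty$. Also $1/\sigma_m\ge(1-\delta(T+1))/\sigma$, so $\sigma\le\sigma_t\le2\sigma$ for $m\le t\le k$.

Let $H:=H_R(u_m)$, $w_t:=\psi_t-H\varphi_t$ and $Z_t:=(\hat H_t-H)\Pi_t$. By \eqref{eq:Pi} and \eqref{eq:info},
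\begin{equation}\label{eq:Z}
Z_{t+1}=(Z_t+w_t\varphi_t^\top)(I-q\Pi_{t+1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:zZ}
\|Z_m\|\le2\sigma z_m,\qquad z_k\le\|Z_k\|/\sigma+C\|u_k-u_m\| .
\end{equation}
By \eqref{eq:D} and Lemma~\ref{lem:basic}, $\|Z_{t+1}\|\le\|Z_t\|+C\sigma^2$. This proves $z_k\le2z_m+C$. From now on, assume $\eta+\zeta+\beta\le c_0$.

\emph{Step 1 (effect of the projection).} We use the interior-ball argument for reflected paths in convex sets \cite{tanaka}. For $m\le t\le k$, let
\[
v_t:=u_t-u_m-\sum_{i=m+1}^t\omega_i .
\]
Put $\bar v:=\max_t\|v_t\|$ and $N:=\sum_{t=m+1}^k\|\nu_t\|$. We have $v_m=0$ and $v_{t-1}=v_t+\alpha_{t-1}d_{t-1}+\nu_t$. Squaring and summing gives, for $m<l\le k$,
\begin{equation}\label{eq:energy}
\|v_l\|^2+2\sum_{t=m+1}^l\langle\nu_t,v_t\rangle\le2\beta\bar v .
\end{equation}
Normality gives $\langle\nu_t,v_t\rangle\ge-\eta\|\nu_t\|$, so $\bar v^2\le2\beta\bar v+2\eta N$.

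Let $\U$ contain the ball with center $u_\circ$ and radius $r_\circ$. Then $r_\circ\|\nu_t\|\le\langle\nu_t,u_t-u_\circ\rangle$. Sum this over $t$, using $\|\sum_t\nu_t\|\le\bar v+\beta$ and \eqref{eq:energy}, to obtain
\[
r_\circ N\le\|u_m-u_\circ\|(\bar v+\beta)+\beta\bar v+\eta N .
\]
For $c_0\le\min\{1,r_\circ/2\}$ this yields $N\le C(\bar v+\beta)$. Therefore $\bar v^2\le C(\eta+\beta)\bar v+C\eta\beta$, and $\bar v+N\le C(\eta+\beta)$. We conclude that
\begin{equation}\label{eq:close}
\max_{m\le t\le k}\|u_t-u_m\|+\sum_{t=m+1}^k\|\varphi_t-\omega_t\|\le C(\eta+\beta).
\end{equation}

\emph{Step 2 (excitation).} Let $L:=\lceil\tau/\sigma\rceil\le2\tau/\sigma$. We claim that
\begin{equation}\label{eq:lowPi}
\Pi_l\succeq\tfrac12\tau\sigma I\qquad\text{for }m+L<l\le k .
\end{equation}
Otherwise, some such $\Pi_l$ has a unit eigenvector $v$ with eigenvalue below $\tau\sigma/2$. By Lemma~\ref{lem:basic} and \eqref{eq:D}, $D_t$ and $\Pi_{t+1}-\Pi_t$ are $O(\sigma^2)$ on the window. Thus $\|\Pi_t^+v\|\le C_1\tau\sigma$ for $l-L\le t<l$, where $C_1$ does not depend on $\tau$ or $T$. Summing $\Pi_{t+1}-\Pi_t=\varphi_t\varphi_t^\top-D_t$ and using \eqref{eq:D}, \eqref{eq:close} and the definition of $\zeta$,
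\begin{align*}
v^\top\Pi_lv&\ge\sum_{t=l-L}^{l-1}\big[(v^\top\varphi_t)^2-qC_1^2\tau^2\sigma^2\big]\\
&\ge L\sigma^2(1-qC_1^2\tau^2)-C\sigma(\eta+\zeta+\beta).
\end{align*}
Choose $\tau$ with $qC_1^2\tau^2\le1/4$, and $c_0$ with $Cc_0\le\tau/4$. The right side is then at least $\tau\sigma/2$, a contradiction.

\emph{Step 3 (accumulated residual).} Evaluate $A$, $B$ and $M_j$ at $u_m$. By Lemma~\ref{lem:basic} and \eqref{eq:close}, all points $(x_t,u_t)$ of the window lie within $C\Delta$ of $(h(u_m),u_m)$. Since the Jacobians are Lipschitz,
\[
\psi_t=A\psi_{t-1}+B\varphi_t+O(\sigma\Delta),\qquad m<t\le k .
\]
Unroll this recursion and subtract $H\varphi_t$. Since $R_0=I$ and $\|M_j\|\le G\rho^j$, we get, for $m\le t\le k$,
\[
w_t=\sum_{j=1}^{t-m-1}M_j(\varphi_{t-j}-R_j\varphi_t)+O(\sigma\Delta+\sigma\rho^{t-m}).
\]
Insert this in $S_l:=\sum_{t=m}^{l-1}w_t\varphi_t^\top$. The remainders contribute $O(\sigma\Delta)$, because $k-m\le(T+1)/\sigma$. Replacing each $\varphi$ by $\omega$ in the main term costs $O(\sigma\Delta)$, by \eqref{eq:close}. What is left has norm at most $G\sigma\eta$. Hence
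\begin{equation}\label{eq:S}
\|S_l\|\le C\sigma\Delta,\qquad m\le l\le k .
\end{equation}

\emph{Step 4 (contraction).} Rewrite \eqref{eq:Z} as
\[
Z_{t+1}-S_{t+1}=(Z_t-S_t)(I-q\Pi_{t+1})-qS_{t+1}\Pi_{t+1}.
\]
Every factor $I-q\Pi_{t+1}$ has norm at most one. By \eqref{eq:lowPi}, at least $(T-2\tau)/\sigma$ of them have norm at most $1-q\tau\sigma/2$. Choose $T$ so that $\exp(-q\tau(T-2\tau)/2)\le1/8$. Then \eqref{eq:S} and Lemma~\ref{lem:basic} give $\|Z_k\|\le\frac18\|Z_m\|+C\sigma\Delta$. With \eqref{eq:zZ} and \eqref{eq:close}, this is the first bound in \eqref{eq:window}. By \eqref{eq:lowPi} at $l=k$, we have $E_k\le2z_k/\tau$, which is the second. \done

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:white}}\label{ap:limit}
\emph{Theorem~\ref{thm:limit}.} Since $0<s<a\le1$, condition \eqref{eq:slow} holds for every $\delta>0$, and $m(k)/k\to1$. Summation by parts and Assumption~\ref{as:wave} give, for fixed $j$ and uniformly in $l'\ge l$,
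\begin{align*}
\textstyle\sum_{t=l}^{l'}\omega_t&=O(l^{\kappa-s}),\\
\textstyle\sum_{t=l}^{l'}\sigma_t^2(\xi_{t-j}\xi_t^\top-R_j)&=O(l^{\kappa-2s}).
\end{align*}
In particular, $\zeta_k\to0$. Up to an error $O(\sigma_t^2/t)$, the matrix $(\omega_{t-j}-R_j\omega_t)\omega_t^\top$ equals
\[
\sigma_t^2\big[(\xi_{t-j}\xi_t^\top-R_j)-R_j(\xi_t\xi_t^\top-I)\big].
\]
So each term of $\eta_k$ tends to zero. The $j$th term is at most $C\rho^j$, and dominated convergence gives $\eta_k\to0$. Also $\beta_k=O(k^{s-a})\to0$. Lemma~\ref{lem:window} and (F1) now yield $z_k\to0$ and $E_k\to0$.

If $\lambda_k\to\lambda$, then $g_k\to0$ by \eqref{eq:g}. Take $W_k=\sum_{t>k}\omega_t=O(k^{\kappa-s})$. The last term of \eqref{eq:Vcrude} is summable because $2s-\kappa>1$. Since $\sum\alpha_k=\infty$, (F2) gives $V_k\to0$, and so $e_k\to0$. \done

\emph{Theorem~\ref{thm:white}.} Part (i) is Theorem~\ref{thm:limit} with $\kappa\in(1/2,2s-1)$ and $H_R=B$.

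For (ii), we may assume that $\alpha/\sigma$ and $\sigma$ are below any prescribed constant. Otherwise $\alpha^2/\sigma^2+\sigma^2/\alpha$ is bounded below by a positive constant, and the claim follows from boundedness of $\U$. In particular, \eqref{eq:slow} holds and $\beta_k\le C\alpha/\sigma\le c_0/2$.

The sums in $\eta_k$ and $\zeta_k$ are martingales with at most $(T+1)/\sigma$ increments, each of size $O(\sigma)$ after normalization. Doob's and Minkowski's inequalities give $\Ex(\eta_k+\zeta_k)^2\le C\sigma$. Hence the event $\mathcal B_k:=\{\eta_k+\zeta_k>c_0/2\}$ has probability at most $C\sigma$. It depends only on $\xi_{m+1},\dots,\xi_k$, whereas $z_m$ is a bounded function of $\xi_1,\dots,\xi_m$.

Use \eqref{eq:window} outside $\mathcal B_k$, and $z_k\le2z_m+C$ on $\mathcal B_k$. By independence,
\[
\Ex z_k^2\le(\tfrac18+C\sigma)\,\Ex z_m^2+C(\sigma+\alpha^2/\sigma^2).
\]
By (F1), $\limsup\Ex z_k^2\le C(\sigma+\alpha^2/\sigma^2)$. The same bound holds for $\Ex g_k^2$, by \eqref{eq:g} and \eqref{eq:window} outside $\mathcal B_k$ and by $g_k\le2\bar d$ on $\mathcal B_k$. The projection is nonexpansive, and $\omega_{k+1}$ is centered and independent of $(u_k,d_k)$. So \eqref{eq:descent} gives
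\[
\Ex e_{k+1}^2\le(1-\mu\alpha)\Ex e_k^2+(\alpha/\mu)\Ex g_k^2+C\sigma^2 .
\]
The claim follows from (F2) and $\sigma\le\sigma^2/\alpha$. \done

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}
Take $R_j\equiv I$ and put $\varepsilon_k:=\sigma_k^{2/3}$. All indices are large. The constants $C$ do not depend on $\gamma$ or $\delta$. We take $\gamma$ small, and then $\delta$ small in terms of $\gamma$. Note that $\sum\alpha_k=\infty$ by \eqref{eq:slow}.

\emph{Step 1 (oscillatory sums).} Let $r$ be an integer with $1\le|r|\le2p$, and let $1\le b\le3$. Then
\[
\sigma_t^be^{\mathrm ir\vartheta_t}=Q(\sigma_t)(e^{\mathrm ir\vartheta_t}-e^{\mathrm ir\vartheta_{t-1}}),
\]
where $Q(\sigma):=\sigma^b/(1-e^{-\mathrm ir\sigma^{1/3}})$. For small $\sigma$, $|Q|\le C\sigma^{b-1/3}$ and $|Q'|\le C\sigma^{b-4/3}$. Since $\sigma_t$ is monotone, summation by parts gives
\begin{equation}\label{eq:osc}
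\Big|\sum_{t=l}^{l'}\sigma_t^be^{\mathrm ir\vartheta_t}\Big|\le C\sigma_l^{b-1/3},\qquad l'\ge l .
\end{equation}
The case $b=2$ gives $\zeta_k\le C\varepsilon_k$. The case $b=1$ gives $\|\sum_{t=l}^{l'}\omega_t\|\le C\varepsilon_l$. Let $\Omega$ be a limit point of the partial sums of $\omega_t$, and set $W_k:=\Omega-\sum_{t\le k}\omega_t$. Then $\|W_k\|\le C\varepsilon_k$.

For $m<t-j<t\le k$, condition \eqref{eq:slow} gives $\sigma_{t-j}-\sigma_t\le4j\sigma_k^2$. Thus $\vartheta_t-\vartheta_{t-j}$ is $O(j\sigma_k^{1/3})$ and equals $j\sigma_t^{1/3}+O(j^2\sigma_k^{4/3})$. By Taylor's formula,
\[
(\omega_{t-j}-\omega_t)\omega_t^\top=-j\sigma_t^{7/3}(\Xi'\Xi^\top)(\vartheta_t)+O(j^2\sigma_k^2\varepsilon_k).
\]
The matrix $\Xi'\Xi^\top$ has no constant term. By \eqref{eq:osc}, the partial sums of this expression over the window are $O(j\sigma_k^2+j^2\sigma_k\varepsilon_k)$. Hence $\eta_k\le C\varepsilon_k$.

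Also $\beta_k\le C\gamma\max_{m\le t<k}\|d_t\|\le C\gamma$. So for small $\gamma$ and $\delta$, Lemmas~\ref{lem:basic} and~\ref{lem:window} give
\begin{equation}\label{eq:zrate}
\begin{aligned}
z_k&\le\tfrac14z_m+C\varepsilon_k+C\gamma\max_{m\le t<k}\|d_t\|,\\
E_k+g_k&\le C(z_k+\varepsilon_k).
\end{aligned}
\end{equation}

\emph{Step 2 (the constraints become inactive).} By \eqref{eq:zrate} and (F1), $\limsup g_k\le C(\gamma+\delta^{2/3})$. Using $\sigma_k=\alpha_k/\gamma$ in \eqref{eq:Vcrude}, and then (F2), we obtain
\[
\limsup e_k^2\le C(\gamma^2+\delta^{2/3}/\gamma).
\]
For small $\gamma$ and $\delta$, the input therefore eventually stays in the interior of $\U$, and $\nu_k=0$.

\emph{Step 3 (small gain).} Since $\nabla\Phi(u^*)=0$, we have $\|d_k\|\le Ce_k+g_k$. For small $\delta$, Young's inequality gives
\[
2\|d_k\|\|W_k\|+\alpha_k\|d_k\|^2\le\tfrac\mu2e_k^2+C(g_k^2+\varepsilon_k^2).
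\]
So \eqref{eq:V} and \eqref{eq:zrate} imply
\[
V_{k+1}\le(1-\tfrac\mu4\alpha_k)V_k+C\alpha_k(z_k+\varepsilon_k)^2 .
\]
If $\delta\le\mu\gamma/24$, then $\varepsilon_k^2/\varepsilon_{k+1}^2\le1+3\delta\sigma_k\le1+\mu\alpha_k/8$. Also $\varepsilon_t\le2\varepsilon_k$ on the window. With $\tilde V_k:=V_k/\varepsilon_k^2$ and $\tilde z_k:=z_k/\varepsilon_k$, it follows that
\begin{align}
\tilde V_{k+1}&\le(1-\tfrac\mu8\alpha_k)\tilde V_k+C\alpha_k(\tilde z_k+1)^2,\label{eq:sg1}\\
\tilde z_k&\le\tfrac12\tilde z_m+C+C\gamma\max_{m\le t<k}(\tilde V_t^{1/2}+\tilde z_t).\label{eq:sg2}
\end{align}

Fix a large $k_0$, and let $K_k:=\max_{k_0\le t<k}\tilde z_t$. By \eqref{eq:sg1}, $\tilde V_t^{1/2}\le\tilde V_{k_0}^{1/2}+C(K_k+1)$ for $k_0\le t\le k$. Once $m(k)\ge k_0$, \eqref{eq:sg2} gives
\[
\tilde z_k\le(\tfrac12+C\gamma)K_k+C(1+\tilde V_{k_0}^{1/2}).
\]
For $C\gamma\le1/4$, the sequence $\tilde z_k$ is thus bounded. Let $\bar z$ be its upper limit. By \eqref{eq:sg1} and (F2), $\limsup\tilde V_k^{1/2}\le C(\bar z+1)$. Then \eqref{eq:sg2} gives $\bar z\le\frac34\bar z+C$ for small $\gamma$. Hence $\limsup(e_k+E_k)/\varepsilon_k\le C$, and the claim follows because $\nabla h$ is Lipschitz. \done

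\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
Here $E_k=\|\hat H_k-\nabla h\|$. Let $y_t:=x_t^2-\bar u$. From now on $\psi_t:=y_{t+1}-y_t$ denotes the lower block of the output increment, and $\chi_t:=\psi_t-\psi_{t-1}$. Put
\[
b:=\frac\rho{1-\rho},\qquad b_1:=b(b+1),\qquad b_2:=b(b+\tfrac12).
\]
By \eqref{eq:lag}, $u_t-\bar u=y_{t+1}+b\psi_t$ and $\varphi_t=\psi_t+b\chi_t$. Writing $[a_t]:=a_t-a_{t-1}$ for a telescoping term, direct expansion gives
\begin{align}
\|u_t-\bar u\|^2&=\|y_{t+1}\|^2+b_1\|\psi_t\|^2+b\big[\|y_{t+1}\|^2\big],\label{eq:i1}\\
\|\varphi_t\|^2&=\|\psi_t\|^2+b_1\|\chi_t\|^2+b\big[\|\psi_t\|^2\big],\label{eq:i2}\\
\langle\varphi_t,\varphi_t-\psi_t\rangle&=b_2\|\chi_t\|^2+\tfrac b2\big[\|\psi_t\|^2\big],\label{eq:i3}\\
\|\psi_t\|^2&=-\langle y_t,\chi_t\rangle+\big[\langle y_{t+1},\psi_t\rangle\big].\label{eq:i4}
\end{align}

\emph{Step 1 (an averaging identity).} Let $X_t$ be the lower block of $\nabla h-\hat H_t$. Sum \eqref{eq:info} over $k\le t<l$, using $\Pi_t^+=\Pi_{t+1}+D_t$:
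\begin{equation}\label{eq:avg}
\sum_t(\varphi_t-\psi_t)\varphi_t^\top=X_l\Pi_l-X_k\Pi_k+\sum_tX_{t+1}D_t .
\end{equation}
The weights satisfy $\Pi_l+\sum_tD_t=\Pi_k+\sum_t\varphi_t\varphi_t^\top$. Since $|\tr(XD)|\le\|X\|\tr D$ for $D\succeq0$, taking traces yields
\begin{equation}\label{eq:trace}
\sum_{t=k}^{l-1}\langle\varphi_t,\varphi_t-\psi_t\rangle\le\Big(\sup_{t\ge k}E_t\Big)\Big(2\tr\Pi_k+\sum_{t=k}^{l-1}\|\varphi_t\|^2\Big).
\end{equation}

\emph{Step 2 (part (i)).} We may assume $\bar E:=\limsup E_k<\infty$. Pass to a sequence of horizons along which the time averages of $\|y_t\|^2$, $\|\psi_t\|^2$ and $\|\chi_t\|^2$ converge, to $m_0$, $m_1$ and $m_2$. The input and state are bounded, so the telescoping terms average to zero. Then \eqref{eq:i1}, \eqref{eq:i2} and \eqref{eq:i4} give
\[
m_0+b_1m_1\le\varepsilon^2,\quad m_1+b_1m_2\ge\sigma^2,\quad m_1^2\le m_0m_2 .
\]
In particular $m_2>0$, and
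\[
m_1\sigma^2\le m_1(m_1+b_1m_2)\le m_2(m_0+b_1m_1)\le m_2\varepsilon^2 .
\]
Divide \eqref{eq:trace} by $l$, let $l\to\infty$ along the horizons, and then let $k\to\infty$. By \eqref{eq:i3},
\[
\bar E\ge\frac{b_2m_2}{m_1+b_1m_2}\ge\frac{b_2\sigma^2}{\varepsilon^2+b_1\sigma^2},
\]
which is \eqref{eq:trade}.

For a scalar sinusoid of frequency $\theta$ centered at $\bar u$, we have $\chi_t+2(1-\cos\theta)y_t\to0$. Hence $m_1^2=m_0m_2$, and the second inequality above is an equality. If $q=0$, then $D_t=0$, and \eqref{eq:avg} gives $X_l\to b_2m_2/(m_1+b_1m_2)$. The upper block has zero residual, so its error tends to zero by \eqref{eq:info}. Thus \eqref{eq:trade} holds with equality.

\emph{Step 3 (a small error forces small increments).} For (ii), suppose that $\|u_k-\bar u\|+E_k=o(k^{-2/3})$. Then $y_k=o(k^{-2/3})$. Let $Y_0(k)$, $Y_1(k)$ and $Y_2(k)$ be the sums of $\|y_t\|^2$, $\|\psi_t\|^2$ and $\|\chi_t\|^2$ over $t\ge k$. They are finite, $Y_0(k)=o(k^{-1/3})$, and $\sum_{t>N}\|\varphi_t\|^2\le CY_1(N)$.

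Given $N\ge1$, choose $k\in(2N,3N]$ with $\|\psi_{k-1}\|^2\le Y_1(N)/N$. By \eqref{eq:Pi}, $\|\Pi_{t+1}\|\le\Theta(\|\Pi_t\|+\|\varphi_t\|^2)$, where $\Theta(v):=v/(1+qv)$. This function is increasing, $1$-Lipschitz and at most $1/q$, and it maps $1/(qi)$ to $1/(q(i+1))$. Induction from $\|\Pi_{N+1}\|\le1/q$ gives
\[
\|\Pi_k\|\le\frac1{qN}+\sum_{t>N}\|\varphi_t\|^2\le C\Big(\frac1N+Y_1(N)\Big).
\]
Letting $l\to\infty$ in \eqref{eq:trace} and using \eqref{eq:i3}, we find
\[
Y_2(k)+\|\psi_{k-1}\|^2\le o(N^{-2/3})\big(Y_1(N)+1/N\big).
\]
Summing \eqref{eq:i4} over $t\ge k$ and applying the Cauchy--Schwarz inequality,
\begin{align*}
Y_1(3N)^2\le Y_1(k)^2&\le2Y_0(k)\big(Y_2(k)+\|\psi_{k-1}\|^2\big)\\
&\le o(1/N)\big(Y_1(N)+1/N\big).
\end{align*}
So $a_N:=NY_1(N)$ satisfies $a_{3N}^2\le o(1)(a_N+1)$. Along the powers of three, $a_N$ is therefore bounded, and hence tends to zero. Since $Y_1$ is nonincreasing, $Y_1(N)=o(1/N)$ for all $N$. Consequently,
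\begin{equation}\label{eq:log}
\sum_{t=1}^kt\|\varphi_t\|^2\le\sum_{N=1}^k\sum_{t\ge N}\|\varphi_t\|^2=o(\log k).
\end{equation}

\emph{Step 4 (the initial error is not forgotten).} Let $X_t'$ be the upper block of $\nabla h-\hat H_t$. Its residual is zero, so \eqref{eq:info} gives $X_t'=X_{t+1}'(I+\varphi_t\varphi_t^\top P_t)$. Since $\|P_t\|\le\|P_1\|+qt$, \eqref{eq:log} implies
\[
\|X_1'\|\le E_k\exp\Big(\sum_{t<k}\|P_t\|\|\varphi_t\|^2\Big)=E_k\,k^{o(1)}\to0 .
\]
This contradicts $X_1'\ne0$. \done

\end{document}
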